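# A SHORT PROOF OF THE DOUBLE CONVERGENCE OF DISCRETE DISTRIBUTED MIXED ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\Omega$ be a bounded Lipschitz polyhedron and $\Gamma_1$ a portion of its boundary with positive measure. An unconstrained linear-quadratic distributed control problem for the Poisson equation can be posed with a Dirichlet condition on $\Gamma_1$, giving a problem $(P)$, or with a Robin condition with coefficient $\alpha$, giving $(P_\alpha)$. Piecewise linear finite elements, on shape-regular meshes that resolve $\Gamma_1$, give the discrete problems $(P_h)$ and $(P_{h\alpha})$. Tarzia (arXiv:1512.03832) connected these four problems by a commutative diagram of limits $h\to0$, $\alpha\to+\infty$ and $(h,\alpha)\to(0,+\infty)$, with error estimates in $h$.

We give a short, self-contained proof of that theorem. The four optimality systems are one coercive complex equation, posed on four subspaces. Céa's lemma gives the limits in $h$, one penalty argument gives the limits in $\alpha$, and the double limit follows by the triangle inequality. The limits hold in $H^1(\Omega)$ without additional regularity. When the continuous optimal state and adjoint state belong to $H^r(\Omega)$, $1<r\le2$, the discretization error is $O(h^{r-1})$, for $(P)$ and for each fixed $\alpha$, whatever the positive weight of the control cost.

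## I. Introduction

This paper gives a simpler proof of the main theorem of [17], which describes how a family of optimal control problems behaves when the mesh is refined and the heat transfer coefficient becomes large.

Let $\Omega\subset\mathbb R^n$ be a bounded, connected Lipschitz polyhedron. Its boundary is split into disjoint parts $\Gamma_1$ and $\Gamma_2$, with $\operatorname{meas}(\Gamma_1)>0$. The temperature $u$ produced by a source $g$ satisfies $-\Delta u=g$ in $\Omega$, $-\partial u/\partial n=q$ on $\Gamma_2$, and one of the two conditions

$$u=b\ \text{ on }\Gamma_1,\qquad\qquad -\frac{\partial u}{\partial n}=\alpha(u-b)\ \text{ on }\Gamma_1. \tag{1}$$

Here $b$ is a constant, $q\in L^2(\Gamma_2)$ and $\alpha>0$. Put $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$, and

$$V=H^1(\Omega),\qquad V_0=\{v\in V: v=0\text{ on }\Gamma_1\},$$

$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\gamma .$$

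By the Poincaré inequality there is $\lambda_1>0$ such that

$$\lambda_\alpha\|v\|_V^2\le a_\alpha(v,v)\quad\forall v\in V,\qquad \lambda_\alpha=\lambda_1\min(1,\alpha). \tag{2}$$

Fix $z_d\in H$ and $M>0$. For a control $g\in H$ and the first condition in (1), the state $u_g\in b+V_0$ and the adjoint state $p_g\in V_0$ are defined by

$$a(u_g,v)=(g,v)-\int_{\Gamma_2}qv\,d\gamma,\qquad a(p_g,v)=(u_g-z_d,v),\qquad\forall v\in V_0. \tag{3}$$

For the second condition, $u_g\in V$ and $p_g\in V$ are defined by

$$a_\alpha(u_g,v)=(g,v)-\int_{\Gamma_2}qv\,d\gamma+\alpha\int_{\Gamma_1}bv\,d\gamma,\qquad a_\alpha(p_g,v)=(u_g-z_d,v),\qquad\forall v\in V. \tag{4}$$

Problems $(P)$ and $(P_\alpha)$ ask for the minimizer over $H$ of

$$J(g)=\frac12\|u_g-z_d\|_H^2+\frac M2\|g\|_H^2, \tag{5}$$

with $u_g$ given by (3) and (4) respectively.

Let $(\tau_h)$ be a shape-regular family of conforming simplicial triangulations of $\Omega$, with mesh size $h\to0$. We assume that each $\tau_h$ *resolves* $\Gamma_1$: up to a null set, $\Gamma_1$ is a union of boundary faces of $\tau_h$. This usual convention is implicit in [17], where interpolants of elements of $V_0$ are used as discrete test functions. Let $V_h$ be the space of continuous piecewise affine functions on $\tau_h$, and $V_{0h}=V_h\cap V_0$. Problems $(P_h)$ and $(P_{h\alpha})$ are obtained by replacing $V_0$ with $V_{0h}$ in (3) and $V$ with $V_h$ in (4). The control still ranges over all of $H$, as in [11].

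**Theorem 1**

*Under the assumptions above, and for every $M>0$, each of the four problems has a unique optimal control $g$, and $g=-p_g/M$. Let $U,U_\alpha,U_h,U_{h\alpha}$ be the optimal triples $(g,u_g,p_g)$ of $(P),(P_\alpha),(P_h),(P_{h\alpha})$. Every arrow of the diagram*

$$\begin{array}{ccc}
U_\alpha & \xrightarrow{\qquad\alpha\to+\infty\qquad} & U\\[6pt]
{\scriptstyle h\to0}\ \Big\uparrow & \nearrow\ {\scriptstyle (h,\alpha)\to(0,+\infty)} & \Big\uparrow\ {\scriptstyle h\to0}\\[6pt]
U_{h\alpha} & \xrightarrow{\qquad\alpha\to+\infty\qquad} & U_h
\end{array}$$

*is a strong limit in $V^3$. More precisely:*

*(i) As $h\to0$, $U_h\to U$, and $U_{h\alpha}\to U_\alpha$ for each $\alpha>0$.*

*(ii) As $\alpha\to+\infty$, $U_\alpha\to U$, and $U_{h\alpha}\to U_h$ for each $h$.*

*(iii) As $(h,\alpha)\to(0,+\infty)$, with no relation imposed between $h$ and $\alpha$, $U_{h\alpha}\to U$.*

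*(iv) Let $1<r\le2$. If the optimal state and adjoint state of $(P)$, respectively of $(P_\alpha)$, belong to $H^r(\Omega)$, then*

$$\|U_h-U\|_{V^3}\le c\,h^{r-1},\qquad\text{respectively}\qquad\|U_{h\alpha}-U_\alpha\|_{V^3}\le c_\alpha h^{r-1}, \tag{6}$$

*with $c$ and $c_\alpha$ independent of $h$.*

This contains Theorem 1 of [17], whose detailed assertions are Theorems 6, 9 and 10 of that paper together with the limit $U_\alpha\to U$ from [8, 9]. Two hypotheses used there are not needed here: $H^r$ regularity for the limits in $h$, and the conditions on $M$ that make the map $g\mapsto-p_g/M$ a contraction, which are used for (6).

The argument of [17] treats states, adjoint states and controls separately. For the double limit it sketches eleven a priori bounds, extracts nine weak limits and then appeals to [9]. Related diagrams appear in [16] for boundary controls, in [14] for variational inequalities, and in [4] for simultaneous distributed and boundary controls; the last of these follows the scheme of [17]. A recent paper [2] proves the joint limit by compactness for a hemivariational state problem with no control. In the literature on nonlocal models, diagrams of this type express asymptotic compatibility; see [13].

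Our ingredients are known. Combining the state and the adjoint state in one complex unknown is a device from domain decomposition, going back, to our knowledge, to Benamou [3]; see also the complex factorization in [6]. Céa-type estimates for the rescaled optimality system are proved by Gaspoz, Kreuzer, Veeser and Wollner [10], whose Remarks 2.5 and 3.3 cover the coercive case. The Robin condition is a classical penalization of the Dirichlet condition [1], and Lemma 5 below is the usual weak compactness argument for penalties.

The simplification comes from the way these fit together. *For every $\alpha$, the problems $(P)$, $(P_h)$ and $(P_{h\alpha})$ are all conforming Galerkin approximations of $(P_\alpha)$, and in the energy norm the constant in Céa's lemma is the same for all $\alpha\ge1$.* The error along the diagonal is therefore bounded by the errors along two sides of the square, and no separate limiting argument is needed for it.

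Section II reduces the four problems to one equation. Sections III and IV treat the limits in $h$ and in $\alpha$. Section V treats the double limit and completes the proof of Theorem 1.

## II. Finite Element Discretization and a Common Formulation of the Four Problems

The only finite element result we use is the existence of the Scott–Zhang operator [15]. This is a linear map $\Pi_h:V\to V_h$ such that, with $c_0$ independent of $h$,

$$\Pi_h(V_0)\subset V_{0h},\qquad \|v-\Pi_hv\|_V\le c_0h^{r-1}\|v\|_{H^r(\Omega)}\quad\forall v\in H^r(\Omega),\ 1\le r\le2. \tag{7}$$

The inclusion holds when, for each vertex of a face in $\Gamma_1$, the averaging face is chosen in $\Gamma_1$. The cases $r=1,2$ of the estimate are in [15], and the others follow by interpolation of Sobolev spaces [5, Chapter 14]. These two cases and the density of $H^2(\Omega)$ in $V$ also give

$$\lim_{h\to0}\|v-\Pi_hv\|_V=0\qquad\forall v\in V. \tag{8}$$

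For a closed subspace $X\subset V$ and $\alpha>0$, let $P(X,\alpha)$ be the problem of minimizing (5) when $u_g\in b+X$ and $p_g\in X$ are defined by

$$a_\alpha(u_g-b,v)=(g,v)-\int_{\Gamma_2}qv\,d\gamma,\qquad a_\alpha(p_g,v)=(u_g-z_d,v),\qquad\forall v\in X. \tag{9}$$

Both equations are uniquely solvable, by (2) and the Lax–Milgram theorem. The constant $b$ belongs to $V_h$ and has zero gradient, and the boundary term of $a_\alpha$ vanishes when either argument is in $V_0$. Hence, for every $\alpha>0$,

$$(P_\alpha)=P(V,\alpha),\quad (P_{h\alpha})=P(V_h,\alpha),\quad (P)=P(V_0,\alpha),\quad (P_h)=P(V_{0h},\alpha). \tag{10}$$

Write $X^{\mathbb C}=X+iX$. Extend $a_\alpha$ and $(\cdot,\cdot)$ to Hermitian forms, antilinear in the second argument, and let $\Pi_h$ act on real and imaginary parts. Properties (2), (7) and (8) persist. Put

$$\|v\|_\alpha=a_\alpha(v,v)^{1/2}.$$

For fixed $\alpha$ this norm is equivalent to $\|\cdot\|_V$, by (2) and the trace inequality. With $\kappa=M^{-1/2}$, define

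$$B_\alpha(w,v)=a_\alpha(w,v)-i\kappa\,(w,v),\qquad F(v)=-\int_{\Gamma_2}q\bar v\,d\gamma-i\kappa\,(z_d-b,v).$$

Since $(v,v)$ is real and $\|v\|_H^2\le\|v\|_\alpha^2/\lambda_\alpha$, we have

$$\operatorname{Re}B_\alpha(v,v)=\|v\|_\alpha^2,\qquad |B_\alpha(w,v)|\le C_\alpha\|w\|_\alpha\|v\|_\alpha,\qquad C_\alpha=1+\frac{\kappa}{\lambda_\alpha}. \tag{11}$$

Note that $C_\alpha=C_1$ for all $\alpha\ge1$. By the Lax–Milgram theorem there is a unique $y(X,\alpha)\in X^{\mathbb C}$ such that

$$B_\alpha\big(y(X,\alpha),v\big)=F(v)\qquad\forall v\in X^{\mathbb C}. \tag{12}$$

If $X\subset V_0$, then $y(X,\alpha)$ does not depend on $\alpha$.

**Lemma 2**

*Write $y(X,\alpha)=(u-b)+i\kappa p$ with $u,p$ real. Then $g^*=-p/M$ is the unique optimal control of $P(X,\alpha)$, and $u$ and $p$ are its state and adjoint state.*

**Proof.** For real $v\in X$, the real and imaginary parts of (12) are

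$$a_\alpha(u-b,v)+\frac1M(p,v)=-\int_{\Gamma_2}qv\,d\gamma,\qquad a_\alpha(p,v)=(u-z_d,v).$$

Thus $u=u_{g^*}$ and $p=p_{g^*}$. For any $g\in H$, the difference $w=u_g-u$ belongs to $X$, and (9) gives

$$(u-z_d,w)=a_\alpha(p,w)=(g-g^*,p)=-M(g^*,g-g^*).$$

The cross terms therefore cancel when the squares in (5) are expanded:

$$J(g)=J(g^*)+\frac12\|w\|_H^2+\frac M2\|g-g^*\|_H^2.\qquad\square$$

Following (10), we set

$$y_\alpha=y(V,\alpha),\qquad y_{h\alpha}=y(V_h,\alpha),\qquad y=y(V_0,\alpha),\qquad y_h=y(V_{0h},\alpha).$$

By Lemma 2, each optimal triple is obtained from the corresponding solution of (12) through the same continuous real-affine map

$$T:V^{\mathbb C}\to V^3,\qquad T(w)=\big(-\kappa\operatorname{Im}w,\ \ b+\operatorname{Re}w,\ \ \kappa^{-1}\operatorname{Im}w\big). \tag{13}$$

It is therefore enough to study these four functions.

## III. Convergence of $(P_h)$ to $(P)$ and of $(P_{h\alpha})$ to $(P_\alpha)$ as $h\to0$

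The next statement is Céa's lemma [7]. We include the proof because the constant matters.

**Lemma 3**

*If $Y\subset X$ are closed subspaces of $V$, then*

$$\|y(X,\alpha)-y(Y,\alpha)\|_\alpha\le C_\alpha\|y(X,\alpha)-v\|_\alpha\qquad\forall v\in Y^{\mathbb C}.$$

**Proof.** Let $e=y(X,\alpha)-y(Y,\alpha)$. By (12), $B_\alpha(e,\cdot)$ vanishes on $Y^{\mathbb C}$. So (11) gives

$$\|e\|_\alpha^2=\operatorname{Re}B_\alpha(e,e)=\operatorname{Re}B_\alpha\big(e,y(X,\alpha)-v\big)\le C_\alpha\|e\|_\alpha\|y(X,\alpha)-v\|_\alpha.\qquad\square$$

**Theorem 4**

*As $h\to0$, $\|y_h-y\|_V\to0$, and $\|y_{h\alpha}-y_\alpha\|_V\to0$ for each $\alpha>0$. If $y$, respectively $y_\alpha$, belongs to $H^r(\Omega)$ with $1<r\le2$, then the corresponding error is $O(h^{r-1})$.*

**Proof.** Apply Lemma 3 first with $(X,Y)=(V_0,V_{0h})$, $\alpha=1$ and $v=\Pi_hy$, and then with $(X,Y)=(V,V_h)$ and $v=\Pi_hy_\alpha$. By equivalence of norms,

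$$\|y_h-y\|_V\le c\,\|y-\Pi_hy\|_V,\qquad\|y_{h\alpha}-y_\alpha\|_V\le c_\alpha\|y_\alpha-\Pi_hy_\alpha\|_V,$$

with constants independent of $h$. Now use (8) for the limits and (7) for the rates. $\square$

## IV. Convergence of $(P_\alpha)$ to $(P)$ and of $(P_{h\alpha})$ to $(P_h)$ as $\alpha\to+\infty$

One lemma covers both the continuous and the discrete problems.

**Lemma 5**

*Let $X$ be a closed subspace of $V$, and let $y^0=y(X\cap V_0,\alpha)$, which is independent of $\alpha$. Then*

$$\lim_{\alpha\to+\infty}\|y(X,\alpha)-y^0\|_\alpha=0.$$

**Proof.** Since $y^0=0$ on $\Gamma_1$, the continuous antilinear functional $R(v)=F(v)-B_\alpha(y^0,v)$ on $V^{\mathbb C}$ does not depend on $\alpha$. By (12), it vanishes on $(X\cap V_0)^{\mathbb C}$. Let $e_\alpha=y(X,\alpha)-y^0\in X^{\mathbb C}$. For $\alpha\ge1$, (11), (12) and (2) give

$$\|e_\alpha\|_\alpha^2=\operatorname{Re}B_\alpha(e_\alpha,e_\alpha)=\operatorname{Re}R(e_\alpha)\le\lambda_1^{-1/2}\|R\|\,\|e_\alpha\|_\alpha. \tag{14}$$

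So $\|e_\alpha\|_\alpha$ is bounded. It follows that $e_\alpha$ is bounded in $V^{\mathbb C}$ and that $\int_{\Gamma_1}|e_\alpha|^2d\gamma=O(1/\alpha)$.

Every sequence $\alpha\to+\infty$ therefore has a subsequence along which $e_\alpha$ converges weakly to some $e\in X^{\mathbb C}$. The trace is weakly continuous, so $e=0$ on $\Gamma_1$, and hence $R(e)=0$. Along this subsequence, $\|e_\alpha\|_\alpha^2=\operatorname{Re}R(e_\alpha)\to0$. As the sequence was arbitrary, the lemma follows. $\square$

**Theorem 6**

*As $\alpha\to+\infty$, $\|y_\alpha-y\|_\alpha\to0$, and $\|y_{h\alpha}-y_h\|_\alpha\to0$ for each $h$. Both limits also hold in the norm of $V$.*

**Proof.** Take $X=V$ and $X=V_h$ in Lemma 5, and use (2). $\square$

## V. Double Convergence of $(P_{h\alpha})$ to $(P)$ as $(h,\alpha)\to(0,+\infty)$

**Theorem 7**

*For every $h$ and every $\alpha\ge1$,*

$$\sqrt{\lambda_1}\,\|y_{h\alpha}-y\|_V\le(1+C_1)\,\|y_\alpha-y\|_\alpha+C_1\|y_h-y\|_V. \tag{15}$$

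*Consequently $\|y_{h\alpha}-y\|_V\to0$ as $(h,\alpha)\to(0,+\infty)$.*

**Proof.** Apply Lemma 3 with $(X,Y)=(V,V_h)$ and $v=y_h$. Since $y-y_h$ vanishes on $\Gamma_1$, we have $\|y-y_h\|_\alpha\le\|y-y_h\|_V$, and therefore

$$\|y_{h\alpha}-y_\alpha\|_\alpha\le C_1\|y_\alpha-y_h\|_\alpha\le C_1\big(\|y_\alpha-y\|_\alpha+\|y-y_h\|_V\big).$$

The triangle inequality and (2) give (15). The first term on the right of (15) depends only on $\alpha$ and tends to zero by Theorem 6. The second depends only on $h$ and tends to zero by Theorem 4. $\square$

**Proof of Theorem 1.** Existence, uniqueness and the identity $g=-p_g/M$ follow from (10) and Lemma 2. The map $T$ in (13) is Lipschitz, with a constant depending only on $M$. So Theorem 4 gives (i), Theorem 6 gives (ii), and Theorem 7 gives (iii). The hypothesis of (iv) says that $y$, respectively $y_\alpha$, belongs to $H^r(\Omega)$, so (iv) also follows from Theorem 4. $\square$

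**Remark 1.** The mesh enters only through the approximation of $y$ from $V_{0h}$ and of $y_\alpha$ from $V_h$ in Theorem 4. Under the regularity and interpolation assumptions of [17], the nodal interpolant used there can replace $\Pi_h$ with no other change.

**Remark 2.** The limits in Theorem 6 hold in the norm $\|\cdot\|_\alpha$, which includes the penalty term. This is what (15) requires: the existence of the two iterated limits in $V$ would not by itself imply the joint limit.

## Conclusions

The commutative diagram of [17] and its error estimates follow from Céa's lemma and one penalty limit, applied to the single equation (12). Inequality (15) accounts for the double convergence: the error of $(P_{h\alpha})$ is bounded by a multiple of the continuous penalization error, in the energy norm, plus the discretization error of the Dirichlet problem. The reduction to (12) uses that the control is unconstrained and that control and observation both act in $L^2(\Omega)$. We make no claim about the other problems studied in [2, 4, 14, 16]. Constrained controls, for which optimality is a variational inequality [12], are also outside its scope.
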